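# How Long Does It Take to Learn a Factorization Machine: A Distribution-Free Answer with Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorization machine (FM) of rank $k$ on $d$ features can be learned from about $kd$ examples by exhaustive search, or from about $d^2$ examples by linear regression. Faster learners between these ends have needed assumptions on the features or on the size of the weights. We remove both assumptions. For every distribution with bounded labels and every $D\le kd$, we give a learner that uses $O(k^2d^2/(D\varepsilon^4))$ examples, runs in time $\exp(\tilde O(D))$, and comes within $\varepsilon$ of the squared loss of the best FM. For machines of order $r$, the sample size is $O((kd)^r/(D^{r-1}\varepsilon^4))$. Under a sharp form of Goldreich's pseudorandomness conjecture, the exponents of this tradeoff are optimal at every order. The lower bound needs only rank $O(\log d)$, noiseless labels and a constant number of one-hot fields. Under sparse learning parity with noise, we also show that no polynomial-time learner attains $\tilde O(kd)$ examples on all distributions.

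## 1 Introduction

The factorization machine of Rendle [1] predicts a label by $f(x)=w_0+w^\top x+x^\top Mx$, where $M$ is built from rank-$k$ factors. It has $O(kd)$ parameters, against order $d^2$ for a full quadratic model. Lin et al. [2] asked whether this saving carries over to the number of examples, and which constraints on $M$ help. For independent sub-gaussian features, they report $\tilde O(k^2d)$ examples under a moment condition, and $\tilde O(kd)$ once the diagonal of $M$ is removed. Related guarantees for low-rank sensing, from [3] to the recent [4, 5], also assume a well-behaved design. The features given to an FM in practice are sparse and strongly dependent.

Much less is known for arbitrary features. With exponential time, parameter counting gives $\tilde O(kd)$ examples, as in [6]. With polynomial time, regression on all monomials gives $O(d^2)$. Convex relaxations do better when the weights have small norm [7, 8]. Our question is how much time is needed to learn an arbitrary FM from $n$ examples when $kd\ll n\ll d^2$.

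Gaps between sample-efficient and time-efficient learning are known for other classes [9, 10]. Smooth tradeoffs are known for refuting random constraint satisfaction problems [11, 12]. The closest earlier result is due to Ünal [13]. By counting dimensions, he distinguishes the exact output of any low-degree polynomial map from random, with the same time exponent as ours. His test does not predict labels and is not designed for noise. General conversions from refutation to learning [14, 15] increase the sample size polynomially, which erases the saving sought here.

We determine the tradeoff. For order $r$, rank between $C\log d$ and $d^{o(1)}$, and $n=d^s$ examples with $1<s<r$, the best running time is

$$\exp\!\big(d^{\frac{r-s}{r-1}\pm o(1)}\big).$$

For the usual second order FM this reads

$$n\cdot\log(\text{time})=d^{2\pm o(1)}.$$

The upper bound is unconditional and holds at every rank. It needs no independence, moments, incoherence, conditioning or norm bound, and the labels need not come from an FM. The lower bound is conditional on Assumption 2 below. Both bounds hold for all three models compared in [2], so neither the positive semi-definite constraint nor the diagonal-zero constraint changes the answer.

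Section 2 describes the models. Section 3 states the results and gives the algorithms. Section 4 concludes, and the proofs are in the appendix.

## 2 A Revisit of the Three Models

Fix a constant $r\ge2$. Implied constants may depend on $r$. An FM of order $r$ and rank $k$ is a function

$$f_\theta(x)=w_0+w^\top x+\sum_{j=2}^r\sum_{a=1}^k\phi_{j,a}(x).$$

Each term $\phi_{j,a}$ has its own parameter vectors in $\mathbb R^d$. In the *conventional*, *improved* and *generalized* models, it has the respective forms

$$\sum_{i_1<\dots<i_j}\prod_{l=1}^j u_{i_l}x_{i_l},\qquad \sum_{i_1,\dots,i_j\text{ distinct}}\prod_{l=1}^j u^{(l)}_{i_l}x_{i_l},\qquad \prod_{l=1}^j\langle u^{(l)},x\rangle .$$

For $r=2$ these are the FM, iFM and generalized FM of [2], with a bias added. For larger $r$, the first is the higher-order FM of [16]. All our statements apply to each model.

Our algorithms use only one property. For fixed $x$, the value $f_\theta(x)$ is a polynomial of degree at most $r$ in at most $p=r^2kd$ parameters. A product of $D$ such values has degree at most $rD$. For $1\le D\le kd$, the polynomials of this degree form a space of dimension at most

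$$\binom{p+rD}{rD}\le\Big(\frac{2ep}{D}\Big)^{rD}\le\rho^D,\qquad \rho:=\big\lceil(6p/D)^r\big\rceil. \tag{1}$$

The dimension per factor, $\rho$, falls as $D$ grows. We will spend about $\rho$ examples on each of the $D$ factors.

## 3 Main Results

A learner receives $n$ independent examples and the features $x$ of a fresh example $(x,y)$. It outputs a prediction $\hat y$, which need not come from an FM. Running time includes both training and prediction.

**Theorem 1.** *Let $1\le D\le kd$ be an integer and let $0<\varepsilon<1$. There is a learner that uses*

$$n=O\!\Big(\frac{(kd)^r}{D^{r-1}\varepsilon^4}\Big)$$

*examples and $n^{O(D)}$ arithmetic operations and, for every distribution on $\mathbb R^d\times[-1,1]$, satisfies*

$$\mathbb E(\hat y-y)^2\le\inf_\theta\mathbb E(f_\theta(x)-y)^2+\varepsilon .$$

*On rational inputs, its bit complexity is $n^{O(D)}$ times a polynomial in the input length.*

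At $D=1$ the time is polynomial. At $D=kd$ the sample size is $O(kd/\varepsilon^4)$. For $k=d^{o(1)}$, constant $\varepsilon$ and $d^s$ examples, we can take $D=d^{(r-s)/(r-1)+o(1)}$. We first explain why this exponent cannot be improved, and then give the algorithm.

### 3.1 Limitation of Fast Learners

Define polynomials on $\pm1$ variables by $T_1(z)=z$ and

$$T_{j+1}(a,a',z,z')=\frac{a+a'}2\,T_j(z)+\frac{a-a'}2\,T_j(z'),$$

where $z,z'$ are disjoint blocks of variables. Then $T_j$ takes values $\pm1$ and is a combination of $4^{j-1}$ multilinear monomials of degree $j$. Let $P_r$ be $z_1\cdots z_r$ times a copy of $T_r$ on further variables, and let $q$ be its arity. For example,

$$P_2(z)=z_1z_2\,(z_3z_5+z_4z_5+z_3z_6-z_4z_6)/2 .$$

In both assumptions below, $\sigma_1,\dots,\sigma_q:[N]\to\{\pm1\}$ are secret uniform tables. The public array $G$ has $m$ independent uniform rows $G_t\in[N]^q$. We call a string $\omega\in\{\pm1\}^m$ *pseudorandom* if the stated circuits distinguish $(G,\omega)$ from $(G,\text{uniform string})$ with advantage $o(1/\log N)$.

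**Assumption 2 (Goldreich's generator, sharp form).** For all $1<s<r$ and $0<\lambda<\frac{r-s}{r-1}$, with $m=\lfloor N^s\rfloor$, the string

$$\omega_t=P_r(\sigma_1(G_{t1}),\dots,\sigma_q(G_{tq}))$$

is pseudorandom for circuits of size $\exp(N^\lambda)$.

**Assumption 3 (Sparse parity with noise, parameter $0<\gamma<\frac12$).** Take $q=3$ and $m=\lfloor N^{1+\gamma}\rfloor$. Let $\omega_t$ be $\sigma_1(G_{t1})\sigma_2(G_{t2})\sigma_3(G_{t3})$, flipped independently with probability $N^{-\gamma}$. Then $\omega$ is pseudorandom for circuits of polynomial size.

**Theorem 4.** *Suppose one of the following holds.*

*(a) Assumption 2 holds, $1<s<r$, and $T=\exp(d^\lambda)$ with $0<\lambda<\frac{r-s}{r-1}$.*

*(b) Assumption 3 holds, $r=2$, $1<s<1+\gamma$, and $T$ is a polynomial in $d$.*

*Then there is a constant $C$ with the following property. For every learner with at most $d^s$ examples and bit complexity $T$, there are a distribution on $\{0,1\}^d$ and an FM $f^*$ of order $r$ and rank at most $C\log d$ such that, with labels $y=f^*(x)$,*

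$$\mathbb P(\operatorname{sign}\hat y=y)\le\tfrac12+o(1).$$

*Every $x$ in the support has at most $C$ nonzero entries and satisfies $f^*(x)=\pm1$.*

Theorem 1 with $\varepsilon=1/4$ predicts such labels with probability at least $3/4$. Thus part (a) matches it.

Assumption 3 is a decision form of the sparse parity assumptions of [17, 18]. Assumption 2 is our instance of Goldreich's conjecture [19, 20]. The predicate $P_2$ is that of Lombardi and Vaikuntanathan [21] with one more parity input. We do not know of a published conjecture for exactly these predicates and exponents. The exponent is the one proved for sum-of-squares refutation of $(2r-1)$-wise uniform predicates [22]. It also has the following unconditional support.

**Proposition 5.** *For the parameters of Assumption 2, with probability $1-N^{-\Omega(1)}$ over $G$, any $\lfloor N^\lambda\rfloor$ of the bits $\omega_t$ are independent and uniform.*

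The usual reduction takes the generator's outputs as labels [23]. That route is closed for a second order FM, because sparse real quadratic polynomials in seed bits cannot have much more than linear stretch [24]. Following Kearns and Valiant [25], we instead let the features encrypt the label. The FM will decrypt by *adding* two quantities whose *product* is pseudorandom.

Call a function on $[N]^q$ an *$r$-product* if it has the form $i\mapsto\prod_{j\in S}\tau_j(i_j)$ with $|S|=r$ and real tables $\tau_j$.

**Definition 6 (Split source).** A split source is a polynomial-time randomized algorithm. Given $G$, it outputs a string $\omega\in\{\pm1\}^m$, an $r$-product $R$ with $1\in S$, and a sum $L$ of $O(1)$ $r$-products. For some constant $\zeta>0$, we require:

1. $L(G_t)=\omega_tR(G_t)\in\{-1,0,1\}$ for all $t$.
2. For all but an $o(1)$ fraction of arrays $G$, each $L(G_t)$ is symmetric and vanishes with probability at most $N^{-\zeta}$.

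**Lemma 7.** *Take a split source with $m=\lfloor N^s\rfloor$ and a constant $\xi>0$. There is a random list $(x_t,y_t)_{t\le m}$, with $y_t=\pm1$ and each $x_t$ made of $O(1)$ one-hot fields of total dimension at most $N^{1+\xi}$ for large $N$, such that:*

1. *With probability $1-o(1)$, an FM of order $r$ and rank $O(\log N)$ fits the list exactly.*
2. *There is a null list whose labels are independent uniform signs, independent of the features. Any circuit of size $T$ that distinguishes the two lists with advantage $\alpha$ yields one of size $T+\mathrm{poly}(N)$ that distinguishes $(G,\omega)$ from $(G,\text{uniform})$ with advantage $\Omega(\alpha/\log N)$.*

The construction is a gambler's doubling strategy. Each latent factor offers a fair bet, and an encrypted feature bit says whether the bet is placed.

If slightly noisy labels are allowed, a different hard problem reaches rank one. For a unit vector $u$, let $\mathcal M_u$ be standard Gaussian on $u^\perp$. Its component along $u$ is independent and equals $\sqrt{1-d^{-2}}$ times a uniform sign, plus $N(0,d^{-2})$ noise.

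**Proposition 8.** *Suppose a learner with $n$ examples meets the loss guarantee of Theorem 1 for $r=2$, $k=1$, $\varepsilon=1/4$ and $2d$ features. Then one call to it distinguishes $\mathcal M_u$ from $N(0,I_d)$ using $n+1$ samples, with advantage $1/4-o(1)$.*

Such mixtures are conjectured to require about $d^2$ samples in polynomial time [26].

### 3.2 Ridge Regression with Tensor Conditioning

We first consider a fixed list $(x_i,y_i)_{i\le m}$. All features are visible, and we may read a few random labels. Write

$$\mathbf y=m^{-1/2}(y_i)_i,\qquad \mathbf f_\theta=m^{-1/2}(f_\theta(x_i))_i .$$

Then $\|\mathbf y-\mathbf f_\theta\|^2$ is the average loss on the list.

A *sketch* is the vector $\mathbf z=\frac{\sqrt m}{b}\sum_{j=1}^b y_{i_j}\mathbf 1_{i_j}$. Here $i_1,\dots,i_b$ are independent uniform indices and $\mathbf 1_i$ is a coordinate vector. Since $|y_i|\le1$,

$$\|\mathbf y\|\le1,\qquad \mathbb E\mathbf z=\mathbf y,\qquad \operatorname{Cov}(\mathbf z)\preceq I/b. \tag{2}$$

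Expand $\mathbf f_\theta^{\otimes D}$ as a polynomial in $\theta$. Let $V\subseteq(\mathbb R^m)^{\otimes D}$ be the span of its coefficients. By (1), $\dim V\le\rho^D$. The bias term ensures $V\ne0$.

**Algorithm 1.** Set $\delta=\varepsilon^2/(1024\rho)$ and $b=\lceil4/(\varepsilon\delta)\rceil$.

1. Let $\Pi_0$ be the orthogonal projector onto $V$.
2. For $t=1,\dots,D$:
   - Trace out all tensor factors of $\Pi_{t-1}$ except the first, and normalize to trace one. Call the resulting $m\times m$ matrix $K_t$.
   - Form the ridge smoother $S_t=K_t(K_t+\delta I)^{-1}$.
   - Draw a fresh sketch $\mathbf z_t$ and form the residual $\mathbf u_t=(I-S_t)\mathbf z_t$.
   - Set $\Pi_t=\operatorname{tr}_1\big[((\mathbf u_t\mathbf u_t^\top+\delta I)\otimes I)\,\Pi_{t-1}\big]$, where $\operatorname{tr}_1$ traces out the first factor.
3. Draw another sketch $\mathbf z_0$. The $t$-th candidate is $\sqrt m\,S_t\mathbf z_0$, with entries clipped to $[-1,1]$.
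4. Read the labels at $Db$ fresh uniform indices. Return the candidate with the least squared loss on them.

Each round consumes one tensor factor and produces a new kernel. This step is inspired by conditioning in de Finetti theorems and by reweighting in sum-of-squares rounding [27, 28]. Here we condition on a regression residual, which gives the following deterministic inequality.

**Lemma 9.** *If $\mathbf f_\theta\ne0$ and $\mathbf v=\mathbf f_\theta/\|\mathbf f_\theta\|$, then*

$$\prod_{t=1}^D\big(\delta+\langle\mathbf v,\mathbf u_t\rangle^2\big)\le\rho^D\prod_{t=1}^D\big(\delta+\mathbf u_t^\top K_t\mathbf u_t\big).$$

A ridge residual has little weight under its own kernel, so each factor on the right is of order $\delta$. If round $t$ fits the labels worse than $f_\theta$ does, its residual correlates with $\mathbf v$, and the corresponding factor on the left is large. This cannot happen in every round.

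**Lemma 10.** *Algorithm 1 reads at most $3Db$ labels. Its expected average loss on the list is at most $\inf_\theta\|\mathbf y-\mathbf f_\theta\|^2+3\varepsilon/4$.*

Theorem 1 follows by hiding the test point in the list.

### 3.3 Improved Guarantee for Noiseless Labels

In the noiseless setting of [2], the same tradeoff gives exact predictions, and the labels may be unbounded.

**Theorem 11.** *Let $y=f_{\theta^*}(x)$, where $\theta^*$ and the distribution of $x$ are arbitrary. For $D$ and $\varepsilon$ as in Theorem 1, there is an algorithm that uses*

$$n=O\!\Big(\frac{(kd)^r}{D^{r-1}}\cdot\frac{\log(e/\varepsilon)}{\varepsilon}\Big)$$

*examples and $n^{O(D)}$ arithmetic operations. With probability at least $1-4^{-D}$, it outputs a polynomial $h$ of degree at most $r$ with $\mathbb P(h(x)\ne y)\le\varepsilon$.*

If $x$ has any density, a nonzero polynomial vanishes with probability zero. Taking $\varepsilon=1/2$ then recovers every coefficient of $f_{\theta^*}$.

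For each example, define the polynomial $g_i(\theta)=f_\theta(x_i)-y_i$, and write $g_S=\prod_{i\in S}g_i$. For a set $A$ of examples, let

$$\mathcal I(A)=\operatorname{span}\{g_i\psi:\ i\in A,\ \deg\psi\le r(D-1)\}.$$

This is the space used by the XL method for polynomial systems [29].

**Algorithm 2.** Draw batches $A$ and $B$ of sizes $n_1=22\rho n_2$ and $n_2=D\lceil8\ln(e/\varepsilon)/\varepsilon\rceil$.

1. Start with $S=\emptyset$. While some $i\in B\setminus S$ has $g_Sg_i\notin\mathcal I(A)$, add it to $S$. Fail if $|S|$ reaches $D$.
2. By a fixed deterministic rule, find a linear functional $\Lambda$ on polynomials of degree at most $rD$ that vanishes on $\mathcal I(A)$ and has $\Lambda(g_S)=1$.
3. Output $h(x)=\Lambda\big(g_S(\theta)f_\theta(x)\big)$.

The next lemma shows that the loop stops early. It needs no genericity assumption on the equations.

**Lemma 12.** *If $S$ consists of $D$ fresh examples, then $\mathbb P(g_S\notin\mathcal I(A))\le\rho^D/\binom{n_1+D}{D}$.*

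## 4 Conclusion

On arbitrary data, each factor of $D$ saved from $k^2d^2$ examples can be bought with time $\exp(\tilde O(D))$. Under Assumption 2, this rate of exchange is optimal up to $d^{o(1)}$ factors for ranks between $C\log d$ and $d^{o(1)}$. The upper bounds use only the degree and the number of parameters. They therefore also cover field-aware FMs and low-rank matrix and tensor regression with arbitrary designs.

The lower bounds are conditional, and we have not optimized the dependence on $\varepsilon$. The exact tradeoff remains open for polynomially large rank and for two one-hot fields, which is matrix completion.

## References

1. S. Rendle. Factorization machines. ICDM, 2010.
2. M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu, R. Jin. Which factorization machine modeling is better: a theoretical answer with optimal guarantee. AAAI, 2019.
3. T. Cai, A. Zhang. ROP: matrix recovery via rank-one projections. Annals of Statistics, 2015.
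4. A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
5. G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671.
6. N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS, 2004.
7. N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
8. R. Livni, S. Shalev-Shwartz, O. Shamir. On the computational efficiency of training neural networks. NIPS, 2014.
9. A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.
10. G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
11. P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.
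12. A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.
13. A. Ünal. Worst-case subexponential attacks on PRGs of constant degree or constant locality. EUROCRYPT, 2023.
14. S. Vadhan. On learning vs. refutation. COLT, 2017.
15. P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.
16. M. Blondel, A. Fujino, N. Ueda, M. Ishihata. Higher-order factorization machines. NIPS, 2016.
17. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
18. B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
19. O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
20. B. Applebaum, S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
21. A. Lombardi, V. Vaikuntanathan. Minimizing the complexity of Goldreich's pseudorandom generator. IACR ePrint, 2017.
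22. P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
23. A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
24. B. Barak, Z. Brakerski, I. Komargodski, P. Kothari. Limits on low-degree pseudorandom generators. EUROCRYPT, 2018.
25. M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
26. D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
27. F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
28. B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
29. N. Courtois, A. Klimov, J. Patarin, A. Shamir. Efficient algorithms for solving overdefined systems of multivariate polynomial equations. EUROCRYPT, 2000.
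30. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

## Appendix

## A Preliminary

**Partial trace.** If $A=\sum_ja_ja_j^\top$, then

$$\operatorname{tr}_1[(A\otimes I)\Pi]=\sum_j(a_j^\top\otimes I)\,\Pi\,(a_j\otimes I).$$

This linear map of $\Pi$ therefore preserves the positive semi-definite order. It sends $\mathbf v\mathbf v^\top\otimes Z$ to $(\mathbf v^\top A\mathbf v)Z$.

**Hold-out selection.** Suppose $D$ fixed candidates have losses in $[0,4]$, and we select the best on $b'$ independent examples. By Hoeffding's lemma, each empirical loss is sub-gaussian with variance proxy $4/b'$. The expected largest deviation is thus at most $\sqrt{8\ln(2D)/b'}$. The expected loss of the selected candidate exceeds that of the best candidate by at most

$$4\sqrt{2\ln(2D)/b'}. \tag{3}$$

## B Proof of Lemma 9

By Appendix A, every $\Pi_t$ and $K_t$ is positive semi-definite. The definition of $K_t$ gives

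$$\operatorname{tr}\Pi_t=(\delta+\mathbf u_t^\top K_t\mathbf u_t)\operatorname{tr}\Pi_{t-1}.$$

All traces are therefore positive, and the algorithm is well defined. The last operator $\Pi_D$ is the scalar

$$\Pi_D=\dim V\cdot\prod_t(\delta+\mathbf u_t^\top K_t\mathbf u_t).$$

The unit vector $\mathbf v^{\otimes D}$ lies in $V$, so $\Pi_0\succeq(\mathbf v\mathbf v^\top)^{\otimes D}$. Apply the $D$ order-preserving maps used in this run of the algorithm to both sides. The result is

$$\Pi_D\ge\prod_t(\delta+\langle\mathbf v,\mathbf u_t\rangle^2).$$

Now use $\dim V\le\rho^D$. ∎

## C Proof of Lemma 10

The algorithm reads at most $(D+1)b+Db\le3Db$ labels.

Fix $\theta$ and write $\mathbf f=\mathbf f_\theta$. Let $\mathbf e_t=(I-S_t)\mathbf y$. We first show

$$\mathbb E\min_t\|\mathbf e_t\|^2\le\|\mathbf y-\mathbf f\|^2+8\sqrt{\rho\delta}. \tag{4}$$

Since $0\preceq S_t\preceq I$, we have $\|\mathbf e_t\|\le\|\mathbf y\|$. So (4) is immediate unless $\|\mathbf y-\mathbf f\|<\|\mathbf y\|$. In that case $0<\|\mathbf f\|\le2$. Put $\mathbf v=\mathbf f/\|\mathbf f\|$ and $a_t=|\langle\mathbf v,\mathbf e_t\rangle|$.

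*A poor fit has a correlated residual.* Expand $\|\mathbf y-\mathbf f-\mathbf e_t\|^2\ge0$. Since $I-S_t\succeq(I-S_t)^2$, we have $\langle\mathbf y,\mathbf e_t\rangle\ge\|\mathbf e_t\|^2$. Hence

$$\|\mathbf e_t\|^2\le\|\mathbf y-\mathbf f\|^2+2\langle\mathbf f,\mathbf e_t\rangle\le\|\mathbf y-\mathbf f\|^2+4a_t. \tag{5}$$

*Two moment bounds.* The sketch $\mathbf z_t$ is independent of $K_t$. Define

$$X_t=\delta+\mathbf u_t^\top K_t\mathbf u_t,\qquad \eta_t=\langle\mathbf v,\mathbf u_t-\mathbf e_t\rangle,\qquad Y_t=1+\eta_t^2/\delta .$$

An eigenvalue $\kappa$ of $K_t$ gives the eigenvalue

$$\frac{\delta^2\kappa}{(\kappa+\delta)^2}\le\min(\delta/4,\kappa)$$

of $W_t=(I-S_t)K_t(I-S_t)$. So $\|W_t\|\le\delta/4$ and $\operatorname{tr}W_t\le1$. Using (2) and $1/b\le\delta/4$,

$$\mathbb EX_t=\delta+\mathbb E\,\mathbf z_t^\top W_t\mathbf z_t\le\delta+\delta/4+1/b\le2\delta.$$

Also $\eta_t=\langle(I-S_t)\mathbf v,\mathbf z_t-\mathbf y\rangle$. Thus $\mathbb E\eta_t^2\le1/b$ and $\mathbb EY_t\le2$.

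*Some residual is nearly uncorrelated.* By Cauchy–Schwarz,

$$a_t^2\le\big(|\langle\mathbf v,\mathbf u_t\rangle|+|\eta_t|\big)^2\le\big(\langle\mathbf v,\mathbf u_t\rangle^2+\delta\big)Y_t .$$

Lemma 9 and the inequality of arithmetic and geometric means now give

$$\min_ta_t\le\Big(\prod_ta_t\Big)^{1/D}\le\sqrt\rho\,\Big(\prod_t\sqrt{X_tY_t}\Big)^{1/D}\le\frac{\sqrt\rho}{D}\sum_t\sqrt{X_tY_t}.$$

Since $\mathbb E\sqrt{X_tY_t}\le\sqrt{\mathbb EX_t\,\mathbb EY_t}\le2\sqrt\delta$, we get $\mathbb E\min_ta_t\le2\sqrt{\rho\delta}$. Together with (5), this proves (4).

*Estimation and selection.* Let $t^*$ minimize $\|\mathbf e_t\|$. The matrix $S_{t^*}$ is independent of $\mathbf z_0$, and

$$\operatorname{tr}S_{t^*}^2\le\operatorname{tr}S_{t^*}\le1/\delta.$$

By (2),

$$\mathbb E\|\mathbf y-S_{t^*}\mathbf z_0\|^2\le\mathbb E\|\mathbf e_{t^*}\|^2+\frac1{\delta b}.$$

Clipping cannot increase the loss. By (3) and $\ln(2D)\le D$, selection costs at most $4\sqrt{2/b}$. The total excess loss is at most

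$$8\sqrt{\rho\delta}+\frac1{\delta b}+4\sqrt{2/b}.$$

Each term is at most $\varepsilon/4$. Take the infimum over $\theta$. ∎

## D Proof of Theorem 1

Take $n=\lceil12Db/\varepsilon\rceil=O(D\rho/\varepsilon^4)$. Insert the test point at a uniformly random position $j$ among the training examples, and run Algorithm 1 with $m=n+1$. If it asks for the label at position $j$, predict $0$. Otherwise predict the $j$-th entry of its output.

The full list is i.i.d. and independent of $j$. Consider an ideal run that may read every label. By Lemma 10, its expected loss at position $j$ is at most

$$\mathbb E\inf_\theta\|\mathbf y-\mathbf f_\theta\|^2+\frac{3\varepsilon}4\le\inf_\theta\mathbb E(f_\theta(x)-y)^2+\frac{3\varepsilon}4 .$$

The actual run differs from the ideal run with probability at most $3Db/m\le\varepsilon/4$. Its loss is then at most $1$. This proves the loss bound.

All matrices have dimension at most $m^D$, since $\rho\le m$. Also $p\le\rho^D$. Expanding $\mathbf f_\theta^{\otimes D}$, forming $\Pi_0$ and running the $D$ rounds therefore take $n^{O(D)}$ arithmetic operations.

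For rational inputs, the factors $\sqrt m$ cancel or appear squared. The scale of $\Pi_t$ is irrelevant, so it can be stored as an integer matrix. Its initial bit length is polynomial in $m^D$ and the input length. Each round inverts one $m\times m$ matrix and multiplies the bit length by at most a polynomial in $m$. Over $D$ rounds this contributes another factor $n^{O(D)}$. ∎

## E Proofs of Lemma 12 and Theorem 11

*Proof of Lemma 12.* Pool the $n_1+D$ examples. Call a $D$-subset $S$ *surviving* if $g_S\notin\mathcal I(S^c)$.

Every other $D$-subset $S'$ contains an index outside $S$, so $g_{S'}\in\mathcal I(S^c)$. A surviving $g_S$ thus lies outside the span of all the other products. The surviving products are therefore linearly independent. By (1), there are at most $\rho^D$ of them.

By exchangeability, each of the $\binom{n_1+D}{D}$ subsets survives with the same probability. ∎

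*Proof of Theorem 11.* Every element of $\mathcal I(A)$ vanishes at $\theta^*$, so $g_\emptyset=1\notin\mathcal I(A)$. The loop preserves $g_S\notin\mathcal I(A)$. Hence $\Lambda$ exists whenever the loop stops.

Failure requires a $D$-subset $S$ of $B$ with $g_S\notin\mathcal I(A)$. By Lemma 12, this has probability at most

$$\binom{n_2}{D}\frac{\rho^D}{\binom{n_1+D}{D}}\le\Big(\frac{e\rho n_2}{n_1}\Big)^D\le8^{-D}.$$

Otherwise $|S|<D$, and for every $i\in B\setminus S$,

$$h(x_i)-y_i=\Lambda(g_Sg_i)=0.$$

We finish with the sample compression argument of [30]. Fix an index set $S$ with $|S|<D$. The corresponding hypothesis, when defined, depends only on $A$ and the examples in $S$. The probability that it has error above $\varepsilon$ and yet fits $B\setminus S$ is at most $e^{-\varepsilon(n_2-D)}$.

Put $u=n_2/D$ and $\ell=\ln(e/\varepsilon)$. There are at most $(eu)^D$ choices of $S$. Moreover,

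$$\varepsilon(u-1)\ge7\ell\ge\ln(72e\ell/\varepsilon)\ge\ln(8eu).$$

The union bound is therefore at most $8^{-D}$. The total failure probability is at most $2\cdot8^{-D}\le4^{-D}$.

By linearity of $\Lambda$, the function $h$ is a polynomial of degree at most $r$ in $x$. All computations are linear algebra in dimension at most $\rho^D$. ∎

## F Proof of Lemma 7

*Construction.* Let

$$J=\lceil\log_2(mN)\rceil,\qquad c=\lceil(s+1)/\zeta\rceil,\qquad H=cJ=O(\log N).$$

Divide the layers $a=1,\dots,H$ into $J$ consecutive stages of $c$ layers each. A layer in stage $j$ has stake $\mu_a=2^{j-1}$.

Draw $G$ and independent uniform signs $y_t$. Run the source $H$ times independently on this same $G$, obtaining $(\omega_a,L_a,R_a)$. For each row $t$, set $F_{0,t}=0$ and define in order

$$\alpha_{a,t}=\begin{cases}+1&\text{if }1-y_tF_{a-1,t}=\mu_a,\\-1&\text{otherwise,}\end{cases}\qquad \beta_{a,t}=\alpha_{a,t}\,\omega_{a,t},$$

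$$F_{a,t}=F_{a-1,t}+\frac{\mu_a}2\big(L_a(G_t)+\beta_{a,t}R_a(G_t)\big).$$

By Definition 6, the increment is $\mu_aL_a(G_t)$ if $\alpha_{a,t}=1$, and zero otherwise.

Partition the layers into $O(1)$ groups of at most $\frac\xi2\log_2N$ layers each. The vector $x_t$ has one field for each index $G_{t1},\dots,G_{tq}$. For each group it has one more field, whose value is $G_{t1}$ together with the bits $\beta_{a,t}$ of that group. The total one-hot dimension is $O(N^{1+\xi/2})$.

*The sum equals the label.* Fix an array $G$ satisfying condition 2 of Definition 6. Fix the labels and a row $t$. The values $L_a(G_t)$ are then independent and symmetric. Call $1-y_tF_{a,t}$ the deficit. It starts at $1$, and once it is zero it stays zero.

Suppose stage $j$ starts with deficit $2^{j-1}$. The first nonzero value $L_a(G_t)$ in the stage sends the deficit to $0$ if it equals $y_t$, and to $2^j$ otherwise. Nothing more happens in that stage.

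Thus $F_{H,t}\ne y_t$ only if some stage has no nonzero value, or the first nonzero value in every stage equals $-y_t$. A union bound over the rows gives failure probability at most

$$m\big(JN^{-\zeta c}+2^{-J}\big)\le(J+1)/N.$$

*The sum is an FM.* Each $r$-product in $L_a$ reads $r$ distinct fields. So does $\beta_{a,t}R_a(G_t)$, because $\beta_{a,t}$ and $G_{t1}$ can be read from the same field. Hence $F_{H,t}$ is a sum of $O(H)$ terms

$$\prod_{l=1}^r\langle u^{(l)},x_t\rangle,$$

where the vectors $u^{(l)}$ do not depend on $t$ and are supported on distinct fields.

This is a term of the generalized model. Since the supports are disjoint, it is also a term of the improved model. For the conventional model, take $u=\sum_lu^{(l)}$. Each of the $r$ fields contributes at most one nonzero number $u_ix_{t,i}$, so the sum over $i_1<\dots<i_r$ equals the same product. This proves part 1.

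*The labels are hidden.* Let $\mathcal H_a$ be the list in which layers $1,\dots,a$ are generated as above and all later bits $\beta$ are independent uniform signs. Then $\mathcal H_H$ is our list. In $\mathcal H_0$, the labels are independent of the features, and we take this as the null list.

A circuit with advantage $\alpha$ between these two has advantage at least $\alpha/H$ between some $\mathcal H_{a-1}$ and $\mathcal H_a$. Given a challenge $(G,\omega)$, draw the labels and run the source $a-1$ times on $G$. This determines every $\alpha_{a,t}$. Set $\beta_{a,t}=\alpha_{a,t}\omega_t$, and draw the later bits uniformly.

If $\omega$ comes from the source, the resulting list is $\mathcal H_a$. If $\omega$ is uniform, it is $\mathcal H_{a-1}$. This proves part 2. ∎

## G Proof of Theorem 4

*The source in case (a).* Choose $s'\in(s,r)$ and $\lambda'$ with $\lambda<\lambda'<(r-s')/(r-1)$. Let $m=\lfloor N^{s'}\rfloor$ and set

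$$R(i)=\sigma_1(i_1)\cdots\sigma_r(i_r),\qquad L(i)=T_r(\sigma_{r+1}(i_{r+1}),\dots,\sigma_q(i_q)).$$

Then $\omega_t=L(G_t)R(G_t)$. The function $L$ is a sum of $4^{r-1}$ $r$-products, takes values $\pm1$, and has mean zero. So this is a split source.

*The source in case (b).* Choose $s'\in(s,1+\gamma)$ and keep only the first $m=\lfloor N^{s'}\rfloor$ equations. Set $\chi(i)=0$ if some flipped equation among them has first index $i$, and $\chi(i)=1$ otherwise. Define

$$L(i)=\chi(i_1)\sigma_1(i_1)\sigma_2(i_2),\qquad R(i)=\chi(i_1)\sigma_3(i_3).$$

If $\chi(G_{t1})=1$, then equation $t$ is not flipped, and $L(G_t)=\omega_tR(G_t)$. Otherwise both sides vanish. The table $\sigma_2$ makes $L(G_t)$ symmetric.

By a Chernoff bound, for all but an $o(1)$ fraction of arrays $G$, every first index occurs at most $2m/N$ times. For such $G$,

$$\mathbb P(L(G_t)=0)\le2N^{s'-1-\gamma}.$$

So this is also a split source.

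*From a learner to a test.* Choose $\xi>0$ with $(1+\xi)s<s'$, and in case (a) also $(1+\xi)\lambda<\lambda'$. Set $N=\lfloor d^{1/(1+\xi)}\rfloor$. Apply Lemma 7 and pad the features with zeros to dimension $d$.

Given a list, draw $n\le d^s$ training rows and one test row, independently and uniformly. Run the learner for at most $T$ steps, and accept if its prediction has the correct sign. On the null list, this test accepts with probability at most

$$\frac12+\frac nm=\frac12+o(1).$$

The test has circuit size $\mathrm{poly}(T,d)$. This is $o(\exp(N^{\lambda'}))$ in case (a) and polynomial in $N$ in case (b). By Lemma 7 and the relevant assumption, it also accepts our list with probability at most $1/2+o(1)$.

Our list is fitted exactly by an FM of rank $O(\log d)$ with probability $1-o(1)$. Hence some exactly fitted list has acceptance probability at most $1/2+o(1)$. The uniform distribution on its rows proves the theorem. ∎

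## H Proofs of Propositions 5 and 8

*Proof of Proposition 5.* The predicate $P_r$ is a combination of $4^{r-1}$ multilinear monomials of degree $2r$. A product of $j\ge1$ distinct output bits can have nonzero mean only if, for some choice of one monomial per row, the $2rj$ table look-ups can be paired into equal ones.

There are at most $(2rj)^{rj}$ pairings. Each occurs with probability at most $N^{-rj}$ over $G$. The probability that some such product has nonzero mean is therefore at most

$$\binom mj4^{(r-1)j}\Big(\frac{2rj}N\Big)^{rj}\le\Big(\frac{C_r\,m\,j^{r-1}}{N^r}\Big)^j .$$

For $j\le N^\lambda$, the base is $N^{-\Omega(1)}$, because $s+\lambda(r-1)<r$. Sum over $j$. Signs whose nonempty products all have mean zero are independent and uniform. ∎

*Proof of Proposition 8.* Let $\xi=d^{-3/4}$. For each sample $z$, draw a uniform sign $y$ and put $z'=\sqrt{1+\xi y}\,z$. The features are the coordinates of $z'$ and their squares. Train on $n$ examples, and accept if the learner predicts the sign of the last label.

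In each of the three models,

$$f=\frac{\langle u,z'\rangle^2-1}{\xi}$$

is a rank-one FM of these features, since the linear term can supply the diagonal. Under $\mathcal M_u$,

$$f-y=\frac{(1+\xi y)(\langle u,z\rangle^2-1)}{\xi},\qquad \mathbb E(f-y)^2=O(d^{-2}\xi^{-2})=o(1).$$

So the test accepts with probability at least $3/4-o(1)$.

Under $N(0,I_d)$, the two conditional laws of $z'$ are $N(0,(1\pm\xi)I_d)$. By Pinsker's inequality, their total variation distance is $O(\xi\sqrt d)=o(1)$. The training examples are independent of the last example, so the test accepts with probability at most $1/2+o(1)$. ∎
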